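# Which surplus functions come from multi-agent matching? Hedonic surpluses and the dimension of optimal plans

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which surplus functions of $m\ge3$ variables in $\mathbb R^n$ have the hedonic form $\sup_z\sum_i f_i(x_i,z)$, for which the multi-marginal maximization problem is known to have unique Monge solutions. The answer can be read off from the opposite problem. A smooth surplus with invertible mixed Hessians is locally hedonic if and only if its *minimizing* plans reach the largest possible dimension, $(m-1)n$, near every point.

We give equivalent differential conditions. Where they fail, the dimension of every minimizer drops by at least $1$ if $m\ge4$, and by at least $1/2$ if $m=3$. The second statement improves Pass's signature bound. A fractional drop is unavoidable: for three marginals on the line, where only our third order condition fails, the supremum of the dimensions of minimizers lies between $6/5$ and $3/2$.

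## 1 Introduction

Given probability measures $\mu_1,\dots,\mu_m$ on $\mathbb R^n$ and a surplus function $b$, the multi-marginal transport problem is to maximize, or to minimize,

$$\int b(x_1,\dots,x_m)\,d\gamma \tag{MK}$$

over measures $\gamma$ with marginals $\mu_i$. For $m\ge 3$ the structure of solutions depends strongly on $b$; see the survey [P4]. One of the best understood classes consists of the *hedonic* surpluses

$$b(x_1,\dots,x_m)=\sup_{z\in Z}\sum_{i=1}^m f_i(x_i,z),\qquad Z\subseteq\mathbb R^n. \tag{1}$$

They come from the matching models of Carlier and Ekeland [CE] and Chiappori, McCann and Nesheim [CMN], in which a team $(x_1,\dots,x_m)$ signs a contract $z$. They include the quadratic surplus of Gangbo and Święch [GS]. Pass [P3] proved that the maximizer for such a surplus is unique and of Monge type, and Kim and Pass [KP] weakened his hypotheses.

The contracts do not appear in (MK), so one may ask how to tell from $b$ alone whether they exist. In [P3, Section 5.3], one surplus is shown not to be hedonic because a certain product of its mixed Hessians is not symmetric. Our goal is to find all the obstructions, and to explain what they mean for transport.

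The explanation concerns minimizers. When the mixed Hessians are invertible, minimizers have support of dimension at most $(m-1)n$. This value is attained by convex functions of $\sum x_i$ [P2], and by $x_1x_2x_3$ on the line [GZ]. All these examples are hedonic, and our main result (Theorem 4.4) shows that this is forced: *a surplus is locally hedonic exactly when it has minimizers of dimension $(m-1)n$ near every point.* Thus the surpluses whose maximizers are so well behaved in [P3] are precisely those whose minimizers can be most diffuse.

The theorem also gives a differential test. For $m\ge4$ the test is of second order. For $m=3$ the symmetry found in [P3] is not sufficient, and one third order condition completes it.

To our knowledge, the best general estimate for the dimension of minimizers is the signature bound of [P2], which is also the input for the entropic lower bounds in [NP]. For $m=3$ it gives only $2n$ on an open set of surpluses. We lower it to $2n-\frac12$, for arbitrary marginals, at every point where the test fails. We then construct fractal minimizers which show that nothing below $2n-\frac45$ is true in general. We do not determine the sharp value between these two numbers. Fractal minimizers were known for the repulsive harmonic cost [DGN], where every measure on a hyperplane is optimal; our construction needs no such degeneracy.

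Several ingredients have precedents. For $m=3$ and $n=1$, Christ [Ch] studied "rank one degenerate" phases of oscillatory integrals, those for which some $b-\sum u_i(x_i)$ is critical along a smooth surface, and showed that generic 3-jets exclude such surfaces. Our rank condition is a block form of Spearman's tetrad equations; similar conditions on mixed Hessians appear in [L+] as consequences of latent variable models. The integrability argument for $m\ge4$ is in the spirit of Gorman's theorem on overlapping separable groups [Go]. The dimension estimates combine Minty's trick, as used in [MPW, P2], with the Loomis–Whitney inequality and a lemma of Carbery, Christ and Wright [CCW]. The fractal uses Behrend's sets [B] and, as in Keleti's construction [Ke], deals with each forbidden pattern at a later scale.

Section 2 introduces the conditions. In Section 3 we recover the contracts from the surplus. Section 4 contains the dimension estimates and the main theorem, and Section 5 the fractal minimizers. Section 6 gives examples and applications.

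## 2 Preliminaries

### 2.1 Definitions and assumptions

Throughout, $m\ge3$, the set $\Omega\subseteq(\mathbb R^n)^m$ is open, and $b\in C^\infty(\Omega)$. We write $b_i=D_{x_i}b$ and $b_{ij}=D^2_{x_ix_j}b$, so that $db_i=\sum_jb_{ij}\,dx_j$ and $b_{ji}=b_{ij}^T$. We *always assume that $b_{ij}$ is invertible for $i\neq j$.* A *box* is a product $U=U_1\times\dots\times U_m$ of open balls with closure in $\Omega$.

We call $b$ *hedonic near $x$* if (1) holds on a box containing $x$, with $Z$ open and with smooth $f_i$ satisfying the hypotheses of [P3]:

- **H1** Each $D^2_{x_iz}f_i$ is invertible.
- **H2** The supremum in (1) is attained at a unique point $\bar z(x)$.
- **H3** $B=\sum_iD^2_{zz}f_i(x_i,\bar z(x))$ is invertible.
- **H4** The map $z\mapsto D_{x_1}f_1(x_1,z)$ is injective.
- **H5** Each map $x_i\mapsto D_zf_i(x_i,z)$ is injective.

In this case $b-\sum_i f_i(\cdot,\bar z(x))$ is minimal at $x$, so

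$$b_i(x)=D_{x_i}f_i(x_i,\bar z(x)). \tag{2}$$

By **H1** and **H4**, $\bar z$ is then a smooth function of $(x_1,b_1)$. It is a submersion because $b_{12}$ is invertible.

A *minimizer in $U$* is a probability measure with compact support in the box $U$ which minimizes (MK) for its own marginals. Set

$$d(x)=\inf_{U\ni x}\ \sup\{\dim_H\operatorname{spt}\gamma:\ \gamma\text{ is a minimizer in }U\}.$$

Define $\bar d(x)\ge d(x)$ in the same way with the upper box dimension. Normalized restrictions of minimizers are minimizers, so bounds on $\bar d$ apply locally to minimizers of any size.

### 2.2 Three pointwise conditions

Let $\pi_i(x)=(x_i,b_i(x))$. This is a submersion into $\mathbb R^{2n}$, so the distribution $K_i=\ker d\pi_i$ is involutive. Define

$$S=b_{13}b_{23}^{-1}b_{21},\qquad A_1=S,\qquad A_j=b_{1j}\quad(j\ge2),$$

$$\theta=\sum_jA_j\,dx_j=db_1-(b_{11}-S)\,dx_1,\qquad \mathcal D=\ker\theta .$$

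The conditions are as follows.

- **C1** $b_{ij}b_{kj}^{-1}b_{kl}=b_{il}$ for all distinct $i,j,k,l$. (This is vacuous if $m=3$.)
- **C2** $S$ is symmetric and positive definite.
- **C3** (Imposed only if $m=3$.) The derivative of $b_{11}-S$ vanishes in every direction of $K_1$.

Up to relabeling, $S$ is the matrix used in [P3, Section 5.3].

**Lemma 2.2.1.** *Assume **C1** at a point. If $m\ge4$, then $S$ is symmetric there. Whenever $S$ is symmetric, $b_{ij}=A_i^TS^{-1}A_j$ for $i\ne j$. Consequently*

$$db_i=(b_{ii}-A_i^TS^{-1}A_i)\,dx_i+A_i^TS^{-1}\theta,\qquad K_i=\{dx_i=0,\ \theta=0\}. \tag{3}$$

*Proof.* For distinct $j,k\ge2$ put $S^{jk}=b_{1j}b_{kj}^{-1}b_{k1}$. Then $S=S^{32}$ and $(S^{jk})^T=S^{kj}$. For distinct $j,k,l\geq 2$, **C1** gives $S^{jk}=S^{lk}$, and transposing gives $S^{kj}=S^{kl}$. If $m\ge4$, it follows that $S^{jk}=S^{lk}=S^{lj}=S^{kj}$, and that all the $S^{jk}$ coincide. If $m=3$, they coincide when $S$ is symmetric. Then $A_k^TS^{-1}A_j=b_{k1}(S^{jk})^{-1}b_{1j}=b_{kj}$ for $j,k\ge 2$, and $A_1^TS^{-1}A_j=b_{1j}$. ∎

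**Lemma 2.2.2.** *Let $m=3$. Then $\mathcal D=K_1\oplus K_2$. At a given point, $K_3\subseteq\mathcal D$ if and only if $S$ is symmetric, and $[K_1,K_2]\subseteq\mathcal D$ if and only if **C3** holds.*

*Proof.* Clearly $\theta$ vanishes on $K_1$. On $K_2$ we have $v_2=0$ and $v_3=-b_{23}^{-1}b_{21}v_1$, so $\theta(v)=0$. Since $K_1\cap K_2=0$, counting dimensions gives the first claim. On $K_3$ we have $v_3=0$ and $v_2=-b_{32}^{-1}b_{31}v_1$, so $\theta(v)=(S-S^T)v_1$.

Finally, $d\theta=-d(b_{11}-S)\wedge dx_1$. For sections $Y$ of $K_1$ and $X$ of $K_2$, this gives

$$\theta([Y,X])=Y(b_{11}-S)\,dx_1(X),$$

and $dx_1$ maps $K_2$ onto $\mathbb R^n$. ∎

### 2.3 Monotonicity of minimizers

Let $\Gamma$ be the support of a minimizer. By [P2, Lemma 2.2], exchanging the $i$th coordinates of two points of $\Gamma$ cannot decrease their total surplus:

$$b(x)+b(y)\le b(y_i,x_{-i})+b(x_i,y_{-i})\qquad(x,y\in\Gamma). \tag{4}$$

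**Lemma 2.3.1.** *Fix a box $U$. For every sufficiently small $\varepsilon>0$, put $w_i=x_i-\varepsilon b_i$. For each minimizer in $U$ there are $(3/\varepsilon)$-Lipschitz maps $g_i:\mathbb R^n\to\mathbb R^n$ with $b_i=g_i(w_i)$ on $\Gamma$.*

*Proof.* Let $\Delta$ denote the difference between two points of $\Gamma$. Taylor's formula in (4) gives $\Delta b_i\cdot\Delta x_i\le C|\Delta x_i|^2$. If $\varepsilon C\le\frac12$, then $\Delta w_i\cdot\Delta x_i\ge\frac12|\Delta x_i|^2$. Hence $|\Delta x_i|\le2|\Delta w_i|$ and $\varepsilon|\Delta b_i|\le3|\Delta w_i|$. Now apply Kirszbraun's theorem. ∎

Thus $\pi_i(\Gamma)$ lies in an $n$-dimensional Lipschitz graph, with a uniform constant. As $\pi_1$ is a submersion, $\bar d\le(m-1)n$ everywhere.

We will also use the signature bound [P2, Theorem 2.3], in the form stated in [P4, Theorem 2.1.2].

**Theorem 2.3.2 (Pass).** *Suppose the quadratic form $G(v)=\sum_{i\ne j}v_i^Tb_{ij}(x)v_j$ has $p$ positive eigenvalues. Then, in a neighbourhood of $x$, the support of any minimizer lies in a Lipschitz submanifold of dimension $mn-p$.*

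## 3 Recovering the contracts

We construct the contracts as the leaves of $\mathcal D$.

**Proposition 3.1.** *If **C1–C3** hold on $\Omega$, then $\mathcal D$ is involutive and $b$ is hedonic near every point.*

*Proof.* For $m=3$, involutivity follows from Lemma 2.2.2. In general, $\mathcal D$ is the direct sum of the bundles

$$\mathcal D_j=\{v\in\mathcal D:\ v_i=0\text{ for }i\ne j,m\},\qquad j<m.$$

If $m\ge4$ and $j,k<m$, choose $l\notin\{j,k,m\}$. By (3), both $\mathcal D_j$ and $\mathcal D_k$ lie in $K_l$. Hence $[\mathcal D_j,\mathcal D_k]\subseteq K_l\subseteq\mathcal D$.

By the Frobenius theorem, there is locally a submersion $\zeta$ into $\mathbb R^n$ with $d\zeta=\Lambda\theta$, where $\Lambda$ is invertible. The map $(x_i,\zeta)$ is a submersion with kernel $K_i$, and $db_i$ vanishes on $K_i$. So $b_i=p_i(x_i,\zeta)$ for a smooth $p_i$. Comparing with (3),

$$D_{x_i}p_i=b_{ii}-A_i^TS^{-1}A_i,\qquad D_zp_i=A_i^TS^{-1}\Lambda^{-1}. \tag{5}$$

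The first matrix is symmetric, so $p_i=D_{x_i}f_i$ for a smooth $f_i(x_i,z)$. The second is invertible, which is **H1**.

The differential of $b-\sum_if_i(x_i,\zeta)$ is $-\big(\sum_iD_zf_i\big)\cdot d\zeta$. This function is therefore a function of $\zeta$ alone, and we absorb it into $f_1$. We then have

$$b(x)=\sum_if_i(x_i,\zeta(x)),\qquad\sum_iD_zf_i(x_i,\zeta(x))=0 .$$

Differentiating the second identity in $x_j$ and using (5) gives $B\Lambda A_j+\Lambda^{-T}S^{-1}A_j=0$, where $B=\sum_iD_{zz}^2f_i(x_i,\zeta)$. Thus

$$B=-\Lambda^{-T}S^{-1}\Lambda^{-1}<0 .$$

Choose a ball $Z$ and a box $U$ with $\zeta(U)\subseteq Z$. Take them so small that $\sum_i D^2_{zz}f_i<0$ on $U\times Z$ and each $D^2_{x_iz}f_i$ is close to a constant invertible matrix. Then $\zeta(x)$ is the unique maximizer in (1), and **H1–H5** hold. ∎

## 4 The dimension gap and the main theorem

We now show that each way of violating **C1–C3** at a point $x^0$ lowers $\bar d(x^0)$. Below, $\Gamma$ is the support of a minimizer in a small box around $x^0$.

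**Lemma 4.1.** *If **C1** fails at $x^0$, or if $S(x^0)$ is symmetric but not positive definite, then $\bar d(x^0)\le(m-1)n-1$.*

*Proof.* If **C1** fails for $i,j,k,l$, then $\begin{pmatrix}b_{ij}&b_{il}\\ b_{kj}&b_{kl}\end{pmatrix}$ has rank greater than $n$. So some $3n+1$ components of $(\pi_i,\pi_k)$ form a submersion near $x^0$. By Lemma 2.3.1, the image of $\Gamma$ has box dimension at most $2n$. Thus $\Gamma$ has box dimension at most $2n+(mn-3n-1)$.

Suppose instead that **C1** holds and that $S$ is symmetric with $k\ge1$ negative eigenvalues. In the variables $A_iv_i$, the form $G$ has matrix $(\mathbf 1\mathbf 1^T-I_m)\otimes S^{-1}$, by Lemma 2.2.1. This has $(n-k)+(m-1)k\ge n+1$ positive eigenvalues, and Theorem 2.3.2 applies. ∎

The two remaining cases occur only for $m=3$. When $S+S^T>0$, signatures give nothing better than $2n$ [P2, Lemma 4.2].

**Lemma 4.2.** *If $m=3$ and $S(x^0)$ is not symmetric, then $\bar d(x^0)\le2n-\frac12$.*

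*Proof.* Let $\Pi_i=d\pi_i(x^0)$, and take the $K_i$ at $x^0$. By Lemma 2.2.2, we may write $\mathbb R^{3n}=K_1\oplus K_2\oplus N$, where $N$ contains a nonzero vector of $K_3$. Fix a large $L$, and take the box so small that $\|d\pi_i-\Pi_i\|\le1/L$ on it. The constants $C$ below do not depend on $L$.

Let $E=\Gamma\cap B(y,r)$ with $y\in\Gamma$. By Lemma 2.3.1, $\pi_i(E)$ can be covered by $CL^n$ balls of radius $r/L$. The same is then true of $\Pi_i(E)$.

Consider a grid of mesh $r/L$ adapted to the splitting, and let $\mathcal E$ be the set of its cells which meet $E$. The projections of $\mathcal E$ along $K_1$ and along $K_2$ have at most $CL^n$ cells each. Moreover, $E$ is covered by the $Cr/L$-neighbourhoods of $CL^n$ translates of $K_3\cap B(0,Cr)$. Since $N\cap K_3\neq0$, the projection of each of these along $N$ meets at most $CL^{n-1}$ cells. The discrete Loomis–Whitney inequality gives

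$$|\mathcal E|^2\le C\,L^n\cdot L^n\cdot L^{2n-1}.$$

So $E$ is covered by $CL^{2n-1/2}$ balls of radius $r/L$ centred on $\Gamma$. Iterating, $\Gamma$ has box dimension at most $2n-\frac12+\log C/\log L$. Now let $L\to\infty$. ∎

**Lemma 4.3.** *If $m=3$ and **C3** fails at $x^0$, then $\bar d(x^0)\le2n-\frac12$.*

*Proof.* Take $\varepsilon$ in Lemma 2.3.1 so small that $(w_1,w_2,b_1)$ and $(w_1,w_2,b_2)$ are both coordinate systems near $x^0$. This is possible because $b_{13}$ and $b_{23}$ are invertible. Write $(s,t,q)=(w_1,w_2,b_1)$ and $b_2=P(s,t,q)$. Then $D_qP$ is invertible, and we define $\phi=\phi(s',s,t,q)$ locally by

$$P(s',t,\phi)=P(s,t,q),\qquad \phi(s,s,t,q)=q .$$

In these coordinates $K_1$ is spanned by the fields $\partial_{t_\beta}$. Also $K_2=\{dt=0,\ dP=0\}$ is spanned by the fields

$$X_\alpha=\partial_{s_\alpha}+\big(\partial_{s'_\alpha}\phi|_{s'=s}\big)\cdot\partial_q .$$

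By Lemma 2.2.2, some bracket $[\partial_{t_\beta},X_\alpha]$ is nonzero at $x^0$. So for some $\alpha,\beta$ and some component $\phi^k$, we have near the base point

$$|\partial_{s'_\alpha}\partial_{t_\beta}\phi^k|\ge c>0. \tag{6}$$

On $\Gamma$ we have $q=g_1(s)$ and $P=g_2(t)$. In particular, $\Gamma$ is bi-Lipschitz to its projection $\Gamma'$ on the variables $(s,t)$. Let $V$ be a small cube containing $\Gamma'$ in its interior. Because the Lipschitz constant of $g_1$ is fixed, we can take $V$ and the box so small that (6) applies with $q=g_1(s)$ throughout $V$. For small $\delta$, the $\delta$-neighbourhood of $\Gamma'$ is contained in

$$E=\{(s,t)\in V:\ |P(s,t,g_1(s))-g_2(t)|\le C\delta\}.$$

Suppose that $E$ contains the four points $(s,t)$, $(s',t)$, $(s,t')$, $(s',t')$, where $s'-s$ is parallel to $e_\alpha$ and $t'-t$ is parallel to $e_\beta$. The first two points give $|P(s',t,g_1(s'))-P(s,t,g_1(s))|\le C\delta$, and therefore

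$$|g_1(s')-\phi(s',s,t,g_1(s))|\le C\delta .$$

The last two give the same estimate with $t'$ in place of $t$. Hence, with $q=g_1(s)$,

$$|\phi^k(s',s,t',q)-\phi^k(s',s,t,q)|\le C\delta .$$

The difference on the left would vanish if $s'$ were equal to $s$. Integrating (6) therefore gives $|s'-s|\,|t'-t|\le C\delta$.

We finish as in [CCW]. Fix all coordinates except $s_\alpha$ and $t_\beta$. Let $F$ be the resulting planar slice of $E$, and $F_\sigma$ its section at $s_\alpha=\sigma$. We have shown that $F_\sigma\cap F_{\sigma'}$ has diameter at most $C\delta/|\sigma-\sigma'|$. By Cauchy–Schwarz,

$$|F|^2\le C\iint|F_\sigma\cap F_{\sigma'}|\,d\sigma\,d\sigma'\le C\iint\min\Big(1,\frac{\delta}{|\sigma-\sigma'|}\Big)\,d\sigma\,d\sigma'\le C\delta\log\frac1\delta .$$

By Fubini's theorem, $|E|\le C(\delta\log(1/\delta))^{1/2}$. So $\Gamma'\subset\mathbb R^{2n}$ has box dimension at most $2n-\frac12$. ∎

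We can now prove the main result.

**Theorem 4.4.** *Let $\kappa=\frac12$ if $m=3$ and $\kappa=1$ if $m\ge4$. At every point where one of **C1–C3** fails,*

$$\bar d\le(m-1)n-\kappa .$$

*Moreover, the following are equivalent.*

1. *$b$ is hedonic near every point of $\Omega$.*
2. *$d(x)=(m-1)n$ for every $x\in\Omega$.*
3. *$\bar d(x)>(m-1)n-\kappa$ for a dense set of $x\in\Omega$.*
4. ***C1–C3** hold on $\Omega$.*

*Proof.* The first statement follows from Lemmas 4.1–4.3. Here we use that **C1** forces $S$ to be symmetric when $m\ge4$.

Assume 1. Fix $x^0$, and put $z=\bar z(x^0)$. On a box around $x^0$ we have $b\ge\sum_if_i(x_i,z)$, with equality on the submanifold $\{\bar z=z\}$. The integral of the right hand side depends only on the marginals. So every measure on this submanifold is a minimizer. The submanifold has dimension $(m-1)n$, which gives 2.

Clearly 2 implies 3. If 3 holds, then **C1–C3** hold on a dense set. They hold everywhere by continuity, since $S$ is invertible and so cannot degenerate. Finally, 4 implies 1 by Proposition 3.1. ∎

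For $m\ge4$ the value $\kappa=1$ is optimal. The surplus $\frac12|\sum_i x_i|^2+\frac12\big((x_1+x_2)\cdot e_1\big)^2$ violates **C1**, and it is minimal on a subspace of dimension $(m-1)n-1$.

**Corollary 4.5.** *Suppose $(f_i)$ and $(f_i')$ are two hedonic representations of $b$ near $x$. Then there are a local diffeomorphism $\psi$ and functions $t_i$ with $\sum_i t_i=0$ such that, near $(x_i,\bar z(x))$,*

$$f_i'(x_i,\psi(z))=f_i(x_i,z)+t_i(z).$$

*Proof.* By (2) and **H1**, $d\bar z$ vanishes on every $K_l$, hence on every $\mathcal D_j$. So $\ker d\bar z=\mathcal D=\ker d\bar z'$, and locally $\bar z'=\psi\circ\bar z$. As $(x_i,\bar z)$ is a submersion, (2) shows that $f_i'(x_i,\psi(z))-f_i(x_i,z)$ does not depend on $x_i$. These differences sum to zero by (1). ∎

**Remark 4.6 (economic interpretation).** With three or more categories of agents, the joint surplus locally determines which teams sign the same contract. It also determines individual preferences, up to renaming the contracts and to transfers within a team. This is false for two categories: for every $t\in(0,1)$,

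$$-|x_1-x_2|^2=\sup_z\Big(-\frac{|x_1-z|^2}{t}-\frac{|x_2-z|^2}{1-t}\Big),$$

and the level sets of $\bar z$ depend on $t$.

## 5 Fractal minimizers

In this section we show that the gap $\frac12$ cannot be replaced by $1$.

**Theorem 5.1.** *Let $m=3$ and $n=1$. If $b_{12}b_{13}b_{23}>0$ at $x^0$, then $d(x^0)\ge\frac65$.*

*Proof.* Near $x^0$ we have $S>0$. Put $a_i=A_i/\sqrt S$, so that $b_{ij}=a_ia_j$ for $i\ne j$. For $y$ near $x^0$ define

$$\xi_i^y(x)=a_i(y)(x_i-y_i),\qquad\Theta^y=\xi_1^y+\xi_2^y+\xi_3^y,$$

$$T_i^y(x_i)=b_i(y)(x_i-y_i)+\tfrac12(b_{ii}-a_i^2)(y)\,(x_i-y_i)^2 .$$

Taylor's formula reads

$$b(x)=b(y)+\sum_iT^y_i(x_i)+\tfrac12\Theta^y(x)^2+O(|x-y|^3). \tag{7}$$

All constants $C$, and those in $O(\cdot)$, depend only on $b$. Fix a constant $M$ much larger than them. For a large integer $R$, put $Q=MR$ and $r_k=Q^{-k}$.

*Step 1: Behrend's set.* Let $R=(3p)^h$. Consider the integers in $[0,R)$ whose digits in base $3p$ are all less than $p$. At least $p^{h-2}/h$ of them have the same sum of squared digits; call this set $\mathcal A$. In the equations

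$$\alpha+\alpha'=2\alpha'',\qquad\beta+2\beta'=3\beta''$$

no carries occur. By strict convexity, each has only constant solutions in $\mathcal A$. Taking $h$ and then $p$ large makes $\log|\mathcal A|/\log Q$ as close to $1$ as we wish.

*Step 2: the tree.* Let $k_0\ge15$ be a large multiple of $5$. Call a level $k\ge k_0$ *branching* if $k\equiv0,1,2\pmod5$, and *coding* otherwise. If $k$ is the $j$th branching level, let $\ell(k)$ be the $j$th coding level. Counting from $j=0$,

$$k=k_0+5\lfloor j/3\rfloor+(j\bmod3),\qquad \ell(k)=k_0+5\lfloor j/2\rfloor+3+(j\bmod 2).$$

So $k<\ell(k)\le k_0+\frac32(k-k_0)+5\le\frac32k-2$.

We build a tree of points with root $x^0$ at level $k_0$. The children of a node $y$ lie on the plane $\{\Theta^y=0\}$, and are chosen as follows.

- If $y$ is at a branching level $k$, it has one child for each label $(\alpha,\beta)\in\mathcal A^2$. This child is the point where
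$$\xi^y=\frac{r_k}R\,(\alpha+\beta,\ \alpha+2\beta,\ -2\alpha-3\beta).$$
- If $y$ is at a coding level $\ell=\ell(k)$, let $\hat y$ be its ancestor at level $k$. Let $(\alpha,\beta)$ be the label chosen at $\hat y$ on the way to $y$. Then $y$ has a single child $y'$, with $|y'-y|\le Cr_\ell$ and
$$\xi_1^{\hat y}(y'),\ \xi_2^{\hat y}(y')\in r_\ell\Big(\frac\alpha{4R}+\mathbb Z\Big).$$
Such a point exists because $(x_1,x_2)$ are free coordinates on $\{\Theta^y=0\}$.

Each step from level $k$ has length at most $Cr_k$. So every infinite branch converges, and the limits form a compact set $\Gamma$, as close to $x^0$ as we wish. If $x$ is the limit of a branch through a node $y$ of level $k$, then

$$|x-y|\le Cr_k,\qquad|\Theta^y(x)|\le Cr_k^2. \tag{8}$$

For the second bound, note that a step from a descendant $y'$ of $y$ leaves $\Theta^{y'}$ unchanged, and that $|a_i(y')-a_i(y)|\le Cr_k$.

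*Step 3: separation.* Take three branches, not all equal, with limits $x,x',x''$. Let $y$ be their last common node, at level $k$, and put $\tilde x=(x_1,x_2',x_3'')$. We claim that

$$|\Theta^y(\tilde x)|\ge Q\,r_k^{3/2}. \tag{9}$$

Let $(\alpha,\beta),(\alpha',\beta'),(\alpha'',\beta'')$ be the three labels chosen at $y$. Put $N_1=\alpha+\alpha'-2\alpha''$ and $N_2=\beta+2\beta'-3\beta''$. By Step 1, these integers are not both zero. We have

$$\Theta^y(\tilde x)=\frac{r_k}R(N_1+N_2)+O(r_{k+1}).$$

Since $r_k/R=Mr_{k+1}$, we get $|\Theta^y(\tilde x)|\ge r_{k+1}$ if $N_1+N_2\ne0$.

Otherwise $0<|N_1|\le2R$, and we use the coding level $\ell=\ell(k)$. By (8),

$$\xi_3^y(x'')=-\xi_1^y(x'')-\xi_2^y(x'')+O(r_k^2),$$

and $r_k^2\le r_{\ell+1}$. The coding rule therefore gives

$$\Theta^y(\tilde x)\in r_\ell\Big(\frac{N_1}{4R}+\mathbb Z\Big)+O(r_{\ell+1}).$$

Hence $|\Theta^y(\tilde x)|\ge(M/4-C)\,r_{\ell+1}\ge r_{\ell+1}$. In both cases (9) follows, because $k+1\le\ell+1\le\frac32k-1$.

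In particular, any one coordinate of a point of $\Gamma$ determines its branch. Otherwise we could choose the three branches so that $\tilde x=x$, and (9) would contradict (8).

*Step 4: potentials.* To each node $y$ we attach polynomials $q_i^y=c_i^y+T_i^y$, with constants satisfying $\sum_ic_i^y=b(y)$. At the root, take $c_i^{x^0}=b(x^0)/3$. For a child $y'$ of a node $y$ of level $k$, take

$$c_i^{y'}=q_i^y(y_i')+\tfrac13\Big(b(y')-\sum_jq_j^y(y'_j)\Big).$$

Because $\Theta^y(y')=0$, the bracket is $O(r_k^3)$ by (7). For the same reason, $b_i(y')=(q_i^y)'(y_i')+O(r_k^2)$. The second derivatives of $q_i^{y'}$ and $q_i^y$ differ by $O(r_k)$. Thus $|q_i^{y'}-q_i^y|\le Cr_k^3$ at the $i$th coordinate of any limit of a branch through $y'$.

It follows that, along the branch with limit $x$, the numbers $q_i^y(x_i)$ converge. By Step 3 the limit is a function $u_i(x_i)$ on the $i$th projection of $\Gamma$. The convergence is uniform, so $u_i$ is continuous. We have

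$$|u_i(x_i)-q_i^y(x_i)|\le Cr_k^3,\qquad\sum_iu_i(x_i)=b(x)\quad\text{on }\Gamma .$$

For $\tilde x$ as in Step 3, (7) and (9) give

$$b(\tilde x)-\sum_iu_i(\tilde x_i)\ge\tfrac12Q^2r_k^3-Cr_k^3>0 .$$

So $\sum_i u_i\le b$ on the product of the projections of $\Gamma$, with equality on $\Gamma$. Every probability measure on $\Gamma$ is therefore a minimizer.

*Step 5: dimension.* Two children of a node of level $j$ are at least $Mr_{j+1}/C$ apart. So branches which split at level $j$ have limits at least $r_{j+1}$ apart. A set of diameter less than $r_k$ therefore meets only branches through a single node of level $k$.

There are at least $\frac35(k-k_0)$ branching levels before level $k$. So the uniform measure on branches gives such a set mass at most $|\mathcal A|^{-\frac65(k-k_0)}$. By the mass distribution principle,

$$\dim_H\Gamma\ge\frac65\cdot\frac{\log|\mathcal A|}{\log Q},$$

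and Step 1 completes the proof. ∎

**Corollary 5.2.** *Let $m=3$ and $n=1$. At any point where $S>0$ and **C3** fails,*

$$\tfrac65\le d\le\bar d\le\tfrac32 .$$

*For every $n$ there is a surplus of three variables which violates **C3** everywhere and has $d\ge2n-\frac45$.*

*Proof.* The first statement combines Theorem 5.1 and Lemma 4.3. For the second, write $x_i=(x_i',x_i'')\in\mathbb R\times\mathbb R^{n-1}$. Take a surplus in the $x_i'$ with $S>0$ which violates **C3** everywhere; Section 6.3 gives examples. Add to it $\frac12|x_1''+x_2''+x_3''|^2$. Products of minimizers for the two summands are minimizers for the sum, and the second summand has minimizers of dimension $2n-2$. ∎

## 6 Examples and applications

### 6.1 A global representation, and Monge solutions

Under uniform bounds the representation is global. This gives a pointwise criterion for Monge solutions. By contrast, the differential criterion of [P1] compares Hessians at different points.

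**Theorem 6.1.1.** *Let $\Omega=(\mathbb R^n)^m$. Assume **C1–C3**, and assume that $b_{ij}$ and $b_{ij}^{-1}$ are bounded for $i\ne j$. Then (1) holds on all of $\Omega$, with $Z=\mathbb R^n$ and **H1–H5**. Consequently, if the $\mu_i$ are compactly supported and $\mu_1$ is absolutely continuous, the maximizer of (MK) is unique and is concentrated on a graph over $x_1$.*

*Proof.* For each $j$, the distribution $\mathcal D$ is given by

$$dx_j=-A_j^{-1}\sum_{i\ne j}A_i\,dx_i,$$

which has bounded coefficients. So every path in the other $m-1$ variables lifts to each leaf. Each leaf is therefore the graph of a Lipschitz function of any $m-1$ of the variables.

Let $\zeta(x)$ be the last coordinate of the point where the leaf through $x$ meets $\{x_1=\dots=x_{m-1}=0\}$. The submersions $\zeta$ and $(x_i,\zeta)$ are onto and have connected fibres. So the proof of Proposition 3.1 produces $f_i$ on all of $\mathbb R^n\times\mathbb R^n$, satisfying **H1** and $B<0$.

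We use Hadamard's theorem: a smooth map of $\mathbb R^n$ whose derivative has a bounded inverse is a diffeomorphism with Lipschitz inverse. It applies to $x_2\mapsto b_1=p_1(x_1,\zeta)$. As $x_2\mapsto\zeta$ is onto, **H4** follows.

Next, on the leaf $\{\zeta=z\}$, (5) gives

$$D^2_{x_iz}f_i(x_i,z)=A_i^TA_j^{-T}D^2_{x_jz}f_j(x_j,z).$$

Since $m\ge3$, the leaf contains a point with $x_j=0$ and with any prescribed $x_i$. So $D^2_{x_iz}f_i(\cdot,z)$ has a bounded inverse, and Hadamard's theorem gives **H5**.

To prove (1) and **H2**, fix $z,x_2,\dots,x_m$ and put $\varphi(x_1)=b(x)-\sum_if_i(x_i,z)$. Let $x_1^*$ be the value of $x_1$ for which $\zeta(x)=z$. At $x_1^*$ we have $\varphi=0$ and $D\varphi=0$, and $D^2\varphi=S>0$ by (5). For general $x_1$, choose $x_2^*$ with $\zeta(x_1,x_2^*,x_3,\dots)=z$. Then

$$|D\varphi(x_1)|=|b_1(x_1,x_2,\dots)-b_1(x_1,x_2^*,\dots)|\ge c\,|x_2-x_2^*|\ge c'\,|x_1-x_1^*| .$$

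So $\varphi$ satisfies the Palais–Smale condition, and its only critical point is the strict local minimum $x_1^*$. If $\varphi\le0$ at some other point, the mountain pass theorem would give a second critical point. Thus $\varphi>0$ away from $x_1^*$, which proves (1) and **H2**. Then **H3** follows from $B<0$.

The last assertion is now [P3, Corollaries 4.2 and 4.3]. ∎

### 6.2 Absolutely continuous marginals on the line

In the rest of the paper $m=3$ and $n=1$. Then

$$\theta\wedge d\theta=-db_1\wedge d(b_{11}-S)\wedge dx_1 .$$

So **C3** fails exactly where $\theta$ is a contact form. Equivalently, it fails exactly where $(x_1,\ b_1,\ b_{11}-S)$ is a local coordinate system.

**Proposition 6.2.1.** *Let $\gamma$ be a minimizer whose three marginals are absolutely continuous. Its restriction to the open set where **C3** fails is concentrated on countably many graphs over $x_1$.*

*Proof.* We may assume that $\gamma$ is a minimizer in a box on which **C3** fails. Kantorovich duality gives semiconcave functions $u_i$ such that $\Phi=b-\sum_i u_i$ is nonnegative and vanishes on $\Gamma$. By Alexandrov's theorem, at $\gamma$-almost every $x$ each $u_i$ has a second order expansion. At such a point $u_1'(x_1)=b_1(x)$, and $H=D^2\Phi(x)$ has off-diagonal entries $b_{ij}\neq0$.

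Where $H$ has rank at least $2$, the tangent cone of $\Gamma$ lies in $\ker H$, hence in a line. These points form a countably $1$-rectifiable set [M, Lemma 15.13]. By the area formula, this set has a countable fibre over almost every $x_1$.

Where $H$ has rank $1$, we have $H_{11}=H_{12}H_{13}/H_{23}=S$. Thus

$$(b_1,\ b_{11}-S)(x)=(u_1'(x_1),\ u_1''(x_1)).$$

For fixed $x_1$, this equation has a discrete set of solutions.

So $\gamma$ is concentrated on a Borel set with countable fibres over $x_1$, and the Lusin–Novikov theorem applies. ∎

### 6.3 Pair interactions

Let $b=\sum_{i<j}W(x_i-x_j)$, where $W$ is even and $W''<0$. Put $F=-1/W''$. Then **C2** holds, so all these surpluses pass the test in [P3]. The form $\theta$ is proportional to

$$F(x_2-x_3)\,dx_1+F(x_3-x_1)\,dx_2+F(x_1-x_2)\,dx_3 .$$

Writing $s=x_2-x_3$ and $t=x_3-x_1$, and computing $\theta\wedge d\theta$, we find that **C3** is the equation $J(s,t)=0$, where

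$$J=F(s)\big(F'(t)-F'(s+t)\big)+F(t)\big(F'(s)-F'(s+t)\big)+F(s+t)\big(F'(s)+F'(t)\big).$$

**Corollary 6.3.1.** *Let $b=-\sum_{i<j}|x_i-x_j|^p$ with $p>1$ and $p\ne2$. Then $\frac65\le d\le\bar d\le\frac32$ off the diagonals $\{x_i=x_j\}$. Every minimizer with compactly supported, absolutely continuous marginals is concentrated on countably many graphs over $x_1$.*

*Proof.* By symmetry, assume $s,t>0$. Up to a constant factor, $F(s)=|s|^q$ with $q=2-p\neq0$. Then

$$J/q=(st)^{q-1}(s+t)+(s+t)^{q-1}\big(ts^{q-1}+st^{q-1}\big)>0 .$$

So Corollary 5.2 and Proposition 6.2.1 apply off the diagonals. The restriction of a minimizer to a diagonal solves a two marginal problem on the line with cost $-|x-y|^p$. It is therefore monotone, and so lies on a graph over $x_1$. ∎

Both conclusions fail for $p=2$, where every measure on a plane $x_1+x_2+x_3=\text{const}$ is a minimizer. The harmonic interaction is thus the only exceptional power. It is not, however, the only exceptional interaction.

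**Proposition 6.3.2.** *Let $W$ be smooth and even near $0$, with $W''<0$. Then $b$ is hedonic near the origin if and only if, near $0$,*

$$W''(s)=-\frac{c}{1+2\cosh ks}$$

*for some $c>0$ and some real or purely imaginary $k$.*

*Proof.* If $J\equiv0$, then differentiating in $t$ at $t=0$ gives

$$(F+F(0))F''=(F')^2+2F''(0)F .$$

Given $F(0)>0$ and $F''(0)$, this equation has a unique solution with $F'(0)=0$. Substitution shows that the solution is $\frac13F(0)(1+2\cosh ks)$, where $k^2=3F''(0)/(2F(0))$. Conversely, for this $F$ the addition formula for $\sinh$ gives $J\equiv0$. Now apply Theorem 4.4. ∎

For $k=1$ the hidden contract is explicit. With $X_i=e^{x_i}$, the form $\theta$ is proportional to the differential of

$$\bar z=\frac{X_1X_2+X_2X_3+X_3X_1}{X_1+X_2+X_3}.$$

Every measure on a small piece of a level surface of this function is a minimizer.
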